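# A Midpoint Proof of the Regret Bound for Asynchronous Proactive Data-Parallel Training

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the asynchronous proactive data-parallel (APDP) model of Zhao, Zhou and Gao, each update mixes fresh gradients with gradients that are one version old. Their convergence theorem bounds the average regret by $3\sigma M^2L^2/\sqrt T+F^2/(\sigma\sqrt T)$. It applies to convex $L$-Lipschitz losses, mini-batches of size at most $M$, learning rates $\sigma/\sqrt t$, and iterates within distance $\sqrt2F$ of the optimum. This note gives a short, self-contained proof with the same constants for every $T$. The proof measures each gradient against the midpoint of the update that applies it. One triangle inequality then covers both the step-size error and the staleness error, and the rest is controlled by a quantity that each update conserves.

## KEYWORDS

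gradient descent, asynchronous computation, stale gradients, regret, midpoint rule

## 1 INTRODUCTION

Data-parallel training wastes time when workers wait for new model parameters. The APDP model [12] lets workers continue with the parameters they already hold, so part of each mini-batch may be stale. The main theorem of [12], Theorem 5.1, shows that gradient descent still has average regret $O(1/\sqrt T)$ for convex Lipschitz losses, provided that the mini-batch sizes and the iterates are bounded.

The usual proof of such a bound produces three sums [5, 7, 11]. They contain differences of squared distances, squared gradient norms, and corrections for staleness. The first is summed by parts, and the other two are estimated separately.

The last two sums have a common cause: a gradient is not computed at the midpoint of the step in which it is used. The proof below starts from this observation. It makes two simplifications.

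- **One error estimate.** Fresh and stale gradients both lie near the midpoint of their update. A single distance bound handles them together, with no squared-norm term or separate drift term.
- **One invariant.** The regret at the midpoints obeys an exact conservation law. Lowering the learning rate only takes a convex combination, which replaces summation by parts.

Section 2 describes the model. Section 3 states and proves the theorem. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 GRADIENT DESCENT IN APDP

### 2.1 Update Rule

Let $Q(\theta,x)$ be the loss of the parameter $\theta\in\mathbb R^d$ on a data point $x$. Training starts from $\theta^1$. The mini-batch $A_t$ of iteration $t$ consists of a stale part $B_t$, processed with $\theta^{t-1}$, and a fresh part $C_t$, processed with $\theta^t$. No parameter precedes $\theta^1$, so $B_1=\emptyset$. Repeated uses of a data point count as distinct elements.

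For $x\in A_t$, let $z_x$ be the parameter with which $x$ is processed. Let $g_x$ be a gradient or subgradient of $Q(\cdot,x)$ at $z_x$. The update is

$$
\theta^{t+1}=\theta^t-\eta_t\sum_{x\in A_t}g_x. \tag{1}
$$

### 2.2 Regret

The data processed with $\theta^t$ form the set $\tilde A_t=C_t\cup B_{t+1}$. Let $\theta^*$ minimize the loss on the whole dataset. The average regret of $\Theta=\{\theta^1,\dots,\theta^T\}$ is

$$
R[\Theta]=\frac1T\sum_{t=1}^T\sum_{x\in\tilde A_t}\bigl[Q(\theta^t,x)-Q(\theta^*,x)\bigr]. \tag{2}
$$

The theorem in [12] assumes a diameter bound $D(\theta\|\theta')\le F^2$ without defining $D$. We use $D(\theta\|\theta')=\frac12\|\theta-\theta'\|^2$, as in the corresponding theorem of [7].

The diameter bound must be read as covering $\theta^*$. Otherwise the choice $Q(\theta,x)=|\theta|$, $\theta^1=5$ and $T=M=L=F=\sigma=1$ would give regret $5$ against a bound of $4$. Only the distances to $\theta^*$ are needed below.

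## 3 CONVERGENCE PROPERTY OF APDP

The proof compares the regret with the sums

$$
S_t=\sum_{s=1}^t\sum_{x\in A_s}\langle g_x,\,m_s-\theta^*\rangle,
\qquad\text{where } m_s=\frac{\theta^s+\theta^{s+1}}2 \text{ and } S_0=0.
$$

We first bound the cost of moving to the midpoints $m_s$, and then bound $S_t$.

**THEOREM 3.1** (Theorem 5.1 of [12]). *Let $F,L,\sigma>0$ and $T\ge1$. Assume that every $Q(\cdot,x)$ is convex and $L$-Lipschitz, that every mini-batch $A_t$ has at most $M$ elements, and that $D(\theta^t\|\theta^*)\le F^2$ for $1\le t\le T$. With $\eta_t=\sigma/\sqrt t$, the iteration (1) satisfies*

$$
R[\Theta]\le\frac{3\sigma M^2L^2}{\sqrt T}+\frac{F^2}{\sigma\sqrt T}.
$$

*In particular, $\sigma=F/(ML)$ gives $R[\Theta]\le 4MFL/\sqrt T$.*

**PROOF.** Neither $\Theta$ nor $R[\Theta]$ depends on $C_{T+1}$ or $\eta_{T+1}$, so we may reset $C_{T+1}=\emptyset$ and $\eta_{T+1}=\eta_T$. The data counted in (2) are then exactly those of $A_1,\dots,A_{T+1}$. Put $\eta_0=0$ and $D_t=D(\theta^t\|\theta^*)$.

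*Moving to the midpoints.* Since $\|g_x\|\le L$, update $t$ has length at most $\eta_tML$. For $x\in A_t$, the point $z_x$ is separated from $m_t$ by at most update $t-1$ and half of update $t$. Convexity and the Cauchy–Schwarz inequality therefore give

$$
Q(z_x,x)-Q(\theta^*,x)\le\langle g_x,z_x-\theta^*\rangle
\le\langle g_x,m_t-\theta^*\rangle+ML^2\Bigl(\eta_{t-1}+\frac{\eta_t}2\Bigr).
$$

Summing over $A_1,\dots,A_{T+1}$ yields

$$
T\,R[\Theta]\le S_{T+1}+\frac{M^2L^2}{2}\Bigl(3\sum_{t=1}^T\eta_t+\eta_T\Bigr). \tag{3}
$$

*Bounding the midpoint sum.* By (1) and the formula for a difference of squares,

$$
\eta_t(S_t-S_{t-1})=\langle\theta^t-\theta^{t+1},\,m_t-\theta^*\rangle=D_t-D_{t+1}.
$$

Rearranging gives the conservation law

$$
H_t:=\eta_tS_t+D_{t+1}=\eta_tS_{t-1}+D_t. \tag{4}
$$

Thus $H_1=D_1\le F^2$. For $2\le t\le T$ we have $0<\eta_t\le\eta_{t-1}$, so $H_t$ lies between $D_t$ and $\eta_{t-1}S_{t-1}+D_t=H_{t-1}$. By induction, $H_T\le F^2$. Since $\eta_{T+1}=\eta_T$ and $D_{T+2}\ge0$,

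$$
\eta_TS_{T+1}\le H_{T+1}=H_T\le F^2. \tag{5}
$$

Finally, $\sum_{t=1}^Tt^{-1/2}\le1+\int_1^Tu^{-1/2}\,du=2\sqrt T-1$ and $\eta_T\le\sigma$. The parenthesis in (3) is therefore at most $6\sigma\sqrt T$. Together with (5), this gives

$$
T\,R[\Theta]\le \frac{F^2\sqrt T}{\sigma}+3\sigma M^2L^2\sqrt T. \qquad\blacksquare
$$

The formula for $\eta_t$ enters only in the last step, so (3) and (5) hold for all positive non-increasing learning rates. The optimality of $\theta^*$ is not used, so it may be any point that satisfies the distance assumption.

## 4 RELATED WORKS

Theorem 3.1 is due to Zhao, Zhou and Gao [12]. They outline a proof through an auxiliary lemma for the stale and fresh parts of a mini-batch. Its details are in a separate online document, which was not consulted for this note.

The closest earlier theorem is that of Langford, Smola and Zinkevich [7, Theorem 2], which extends Zinkevich's analysis [13] to a fixed delay. For delay one and $M=1$, it gives the bound above with an extra term $\sigma L^2/(2T)$. Ho et al. [4] use a similar analysis for the stale synchronous parallel model, and Quanrud and Khashabi [10] treat adversarial delays.

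The simplest earlier route known to us is the reduction of Joulani, György and Szepesvári [5], recently developed by Ryabchenko, Attias and Roy [11]. It bounds the delayed regret by a non-delayed regret plus a drift. Written out for APDP, both this route and that of [7] rest on the expansion

$$
\sum_{x\in A_t}\langle g_x,z_x-\theta^*\rangle
=\frac{D_t-D_{t+1}}{\eta_t}
+\frac{\eta_t}{2}\Bigl\|\sum_{x\in A_t}g_x\Bigr\|^2
+\sum_{x\in B_t}\langle g_x,\theta^{t-1}-\theta^t\rangle .
$$

Bounding the first two terms is the whole non-delayed proof, including its summation by parts. The third term needs a further estimate. Section 3 never forms the second or third term and does not treat $B_t$ separately in its estimates. Staleness only adds $\eta_{t-1}ML$ to a distance that must be bounded even without delay.

Other approaches introduce perturbed or virtual iterates [8, 9], or reduce delay to optimistic online learning [2]. They address settings beyond this note, but require control of an auxiliary trajectory or a regret theorem for another algorithm.

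The ingredients of Section 3 are classical, and the contribution is their arrangement. Counting gradients in order of arrival, and letting the outstanding ones arrive at the end, are standard devices [5, 7, 11]. The difference of squares is the symmetric form of Zinkevich's expansion. It is also the reason that the implicit midpoint rule preserves quadratic invariants [3].

The sum $S_t$ equals the linearized regret along the piecewise linear path through the iterates. In this sense (3) follows the idea of Kwon and Mertikopoulos [6] of splitting regret into a continuous-time part and a discretization error. The induction on $H_t$ is a potential-function argument of the kind surveyed in [1], and it yields the same estimate as summation by parts.

## 5 CONCLUSION

For convex Lipschitz losses, bounded mini-batches and bounded iterates, the APDP regret bound follows from two facts. Every gradient is computed within one and a half steps of the midpoint of its update, and the linearized regret at those midpoints is at most $F^2/\eta_T$. This also explains the constant $3$: it is the product of the one and a half steps and the factor $2$ in $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
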